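# Density estimation in bounded-degree nonparametric graphical models: polynomial-time rates and a cryptographic gap above smoothness one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric pairwise graphical model describes a density on $[0,1]^d$ through smooth functions of one and two variables. Score matching and related methods fit such models without computing the normalizing constant. We ask what tractability costs when the goal is to estimate the density. Suppose the graph is unknown and has bounded degree, and the potentials lie in a fixed Hölder ball of order $r$. Up to logarithmic factors, $d^{1+1/r}$ samples are necessary and sufficient for constant error in total variation. We give a polynomial-time estimator for which $d^{\max\{2,1+1/r\}}$ samples suffice, and $d^{1+1/r}$ if the graph is known or no edge is weak, again up to logarithms. No incoherence or mixing condition is used. Conversely, suppose that the symmetric external Diffie–Hellman (SXDH) assumption holds, and that the degree bound and the Hölder radius exceed certain constants. Then every polynomial-time estimator that returns an efficiently computable unnormalized density, of any form, needs $\Omega(d^2/\log^4 d)$ samples. Under these conditions, tractable estimators attain the minimax exponent if and only if $r\le1$.

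## 1 Introduction

Pairwise graphical models make nonparametric density estimation possible in high dimensions, since only functions of at most two variables have to be learned. Their likelihood, however, involves a $d$-dimensional integral. Janofsky (2015) proved risk and edge selection guarantees for the intractable regularized likelihood. Janofsky (2018) replaced the likelihood by a quadratic scoring rule, obtained weaker guarantees, and asked whether any tractable method can match the likelihood. He posed the question for edge selection. We study it for estimation of the density, where the normalizing constant enters the loss itself.

The answer depends on the smoothness $r$. For bounded degree and bounded Hölder norms, the sample size needed for constant total variation error is as follows, up to logarithms.

| | $r\le 1$ | $r>1$ |
|---|---|---|
| Unlimited computation | $d^{1+1/r}$ | $d^{1+1/r}$ |
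| Polynomial time, known graph | $d^{1+1/r}$ | $d^{1+1/r}$ |
| Polynomial time, unknown graph | $d^{1+1/r}$ | $d^{2}$ |

The lower bound in the last entry assumes SXDH, a degree bound of at least 10, and a sufficiently large constant Hölder radius. It covers every estimator whose output is an efficiently computable energy function, pairwise or not. No choice of scoring rule, basis or tuning can therefore close the gap. All other bounds are unconditional, and they allow multimodality and long-range dependence.

The gap is caused by edges too weak to be detected. Together they can suppress a mode that would otherwise carry almost all of the mass. The likelihood notices such a mode through the normalizing constant. We construct models in which an efficient estimator cannot tell the suppressed mode from those that generate the data.

## 2 Background

### 2.1 Graphical Models

Let $V=\{1,\dots,d\}$, and let $A$ range over subsets of $V$ with one or two elements. A function on $[0,1]^A$ is *centered* if it integrates to zero in each argument. The Hölder norm $\|\cdot\|_{C^r}$ controls the derivatives of order less than $r$, and the Hölder constant of exponent $r-\lceil r\rceil+1$ of the highest ones.

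For an energy function $w$, write $p_w=e^w/\int e^w$. The class $\mathcal P_d(r,s,B)$ consists of the densities $p=p_u$ with
$$u(x)=\sum_A f_A(x_A),\qquad f_A\text{ centered},\qquad \|f_A\|_{C^r}\le B,$$
whose graph $E=\{A:|A|=2,\ f_A\ne0\}$ has maximum degree at most $s$. Throughout, $r>0$, $s\ge1$ and $B>0$ are fixed and $d\ge3$. Constants $c,C$ do not depend on $n$, $d$ or $p$.

For a pairwise energy $w=\sum_Aw_A$ and $S\subset V$, put $w^S=\sum_{A\cap S\neq\emptyset}w_A$. The conditional density of $X_S$ given the other coordinates is $c_Se^{u^S}$, where $c_S$ depends only on $X_{-S}$. When $|S|$ is bounded, this density is at least $c$ and has $C^r$ norm at most $C$. The same then holds for the marginal density of $X_S$.

### 2.2 Scoring Rules

Our estimator rests on the identity
$$\mathbb E\big[e^{-w^S(X)}g(X_S)\mid X_{-S}\big]=c_S\int g\,e^{u^S-w^S}\,dx_S. \tag{1}$$
Reweighting by $e^{-u^S}$ thus makes $X_S$ uniform. Taking $g=1$ shows that the true potentials minimize $\mathbb E\,e^{-w^{\{i\}}}$ among centered ones. This is a local form of the Bregman score of Jeon and Lin (2006), known as interaction screening (Vuffray et al., 2016; Shah et al., 2021).

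### 2.3 Tractable Estimators

We observe $n$ independent samples from $p$, and measure error by Kullback–Leibler divergence (KL) or total variation (TV). An estimator is *tractable* if it runs in randomized time polynomial in $n$ and $d$, and returns a circuit computing a function $\widehat u:[0,1]^d\to\mathbb R\cup\{-\infty\}$. Its density estimate is $\widehat p=p_{\widehat u}$. It need not normalize $\widehat p$ or sample from it. Real numbers are read and computed to polynomially many bits.

## 3 Previous Work

For fixed $d$, rates governed by the order of interaction go back to Stone (1994). Liu et al. (2011) treat high-dimensional forests, where the likelihood is explicit. Regularized score matching for graphical models is studied by Sun et al. (2015), Lin et al. (2016) and Janofsky (2018). Fan et al. (2026) prove KL rates for it with $d$ fixed. Koehler et al. (2023) relate its efficiency to isoperimetry. Pabbaraju et al. (2023) show that it is within polynomial factors of the likelihood for polynomial energies.

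For Ising models, Devroye et al. (2020) find the minimax TV rate, and Daskalakis et al. (2025) give polynomial-time TV guarantees. Bresler et al. (2014) and Montanari (2015) prove hardness of estimation from sufficient statistics, which does not constrain estimators that see the whole sample. Risteski and Vuong (2026) prove hardness of learning a sampler, which is a different task from learning an energy.

Several of our tools are borrowed:

- Simultaneous accuracy in strong and weak norms is the plug-in property of Bickel and Ritov (2003).
- Cryptographic lower bounds for distribution learning begin with Kearns et al. (1994).
- Bogdanov et al. (2008) embed circuits in Markov random fields, and Sly (2010) encodes bits as phases of bounded-degree gadgets.
- Our hidden tag follows the all-but-one idea of Peikert and Waters (2008), with pairing equations in the style of Groth and Sahai (2008) and Kiltz and Wee (2015).

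## 4 Multiscale Screening Estimator

Put
$$\gamma=\frac{\log n}{\sqrt n},\qquad \varepsilon=\gamma^{r/(r+1)},\qquad J=\Big\lceil\frac{\log_2(1/\gamma)}{r+1}\Big\rceil,$$
so that $2^J\gamma\asymp2^{-Jr}\asymp\varepsilon$.

Consider the mean-zero functions on $[0,1]$ that are polynomials of degree less than $\lceil r\rceil$ on each of $2^j$ equal cells. Let $\Pi_j$ be the orthogonal projection onto this space, or onto its tensor square when $|A|=2$. Its kernel $K_j(y,x)$ is centered in $x$. Expanding in Legendre polynomials on each cell gives, for centered $f$,
$$|K_j|\le C4^j,\qquad \int|K_j(y,x)|\,dx\le C,\qquad \|f-\Pi_jf\|_\infty\le C2^{-jr}\|f\|_{C^r}. \tag{2}$$

Given a current energy $w$, a set $S\supset A$, and a fresh batch with empirical mean $\widehat{\mathbb E}$, define the update
$$F_A(y)=\Pi_Jw_A(y)+\frac{\widehat{\mathbb E}\big[e^{-w^S(X)}K_J(y,X_A)\big]}{\widehat{\mathbb E}\big[e^{-w^S(X)}\big]}. \tag{3}$$

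Let $T=\lceil\log_2n\rceil+1$, and split the data into $2T+1$ batches of size $n_0\asymp n/\log n$. The constants $C_1,C_2,\zeta$ below depend only on $(r,s,B)$ and are fixed in Section 7. Set $\eta_0=1/(2C_2)$ and $\eta_{t+1}=C_2(\varepsilon+\eta_t^2)$.

> **1. Initialize.** Fix finite $\zeta$-nets, in the supremum norm, of the centered Hölder balls. For each $i$, minimize $\widehat{\mathbb E}e^{-v}$ over sums $v$ of one vertex potential and at most $s$ edge potentials at $i$, all taken from the nets. Take each edge potential from its smaller endpoint. Retain the pairs with $\|w_A\|_\infty>\eta_0/2$ and set the others to zero.
>
> **2. For $t=0,\dots,T-1$:**
>
> (a) *Edges.* Compute (3) for every pair $A$, with $S=A$. Retain $A$ if $\|\Pi_jF_A\|_\infty>\tau_j:=C_1(2^j\gamma+\eta_t^2)$ for some $j\le J$. Set $w_A=F_A$ for retained pairs and $w_A=0$ for the others.
>
> (b) *Vertices.* For every $i$, compute (3) with $A=\{i\}$, where $S$ consists of $i$ and its retained neighbors. Set $w_A=F_A$.
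>
> **3. Return** $\widehat u=w$.

If the retained graph ever has degree above $s$, or some $\|w_A\|_\infty$ exceeds $B+1$, we stop and return $\widehat u=0$. If a graph is supplied, we retain exactly its edges at every stage. Initialization takes $O(nd^{s+1})$ operations, and the rounds take polynomial time. No normalizing constant is computed.

## 5 Main Results

### 5.1 Polynomial-Time Rates

**Theorem 5.1.** *Let $n\ge d\log^2d$. For every $p\in\mathcal P_d(r,s,B)$, the estimator of Section 4 satisfies*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\widehat p)\le C\,d\,(\log n)^2\,n^{-\min\{r/(r+1),\,1/2\}}.$$

**Theorem 5.2.** *Let $n\ge d\log^2d$ and $p\in\mathcal P_d(r,s,B)$. Suppose that $E$ is supplied, or that $\min_{A\in E}\|f_A\|_\infty\ge C_3\varepsilon$ for a sufficiently large constant $C_3$. Then the same estimator satisfies*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\widehat p)\le C\,d\,(\log n)^2\,n^{-r/(r+1)}.$$

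### 5.2 The Minimax Sample Size

**Theorem 5.3.** *(a) For $n\ge2d\log^2d$, choosing the graph by held-out likelihood gives an estimator, not known to be tractable, with*
$$\sup_{p\in\mathcal P_d(r,s,B)}\mathbb E\,\mathrm{TV}(p,\widehat p)^2\le C\,d\,(\log n)^2\,n^{-r/(r+1)}.$$
*(b) If $d$ is large and $n\le c\,d^{1+1/r}$, every estimator has $\sup_p\mathbb E\,\mathrm{TV}(p,\widehat p)\ge0.4$, even when the graph is known.*

### 5.3 A Computational Lower Bound

The following assumption is standard in pairing-based cryptography (see Groth and Sahai, 2008). We use it against classical circuits.

**Assumption 5.4 (SXDH).** For every large $\kappa$ there are groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q\in(2^{\kappa-1},2^\kappa)$ and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings. Membership, the group operations and the bilinear map have circuits of size polynomial in $\kappa$. Write $[a]_i$ for the $a$th power of a fixed generator of $\mathbb G_i$. For $i=1,2$ and independent uniform $a,b,c\in\mathbb Z_q$, polynomial-size circuits distinguish $([a]_i,[b]_i,[ab]_i)$ from $([a]_i,[b]_i,[c]_i)$ only with advantage $\kappa^{-\omega(1)}$.

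**Theorem 5.5.** *Suppose Assumption 5.4 holds. For every $r>0$ there is $B_0(r)$ such that, if $s\ge10$, $B\ge B_0(r)$ and $n=o(d^2/\log^4d)$, every tractable estimator satisfies*
$$\liminf_{d\to\infty}\ \sup_{p\in\mathcal P_d(r,s,B)}\mathbb E\,\mathrm{TV}(p,\widehat p)\ge\frac12 .$$

Pinsker's inequality now gives the following.

**Corollary 5.6.** *Suppose Assumption 5.4 holds, $s\ge10$ and $B\ge B_0(r)$. Up to powers of $\log d$, the sample size needed for worst-case expected TV error $1/4$ is $d^{1+1/r}$ for unrestricted estimators and $d^{\max\{2,1+1/r\}}$ for tractable ones.*

**Remark 5.7.** The hard densities have real-analytic potentials. Smoothness beyond $r=1$ therefore does not improve the tractable exponent, although the minimax exponent tends to one. For $r=2$ the two sample sizes are $d^{3/2}$ and $d^2$.

## 6 Discussion

Avoiding the normalizing constant costs at most logarithmic factors when $r\le1$, or when every edge is strong enough to be found. For smoother models with weak edges it costs a factor of about $d^{1-1/r}$, under the conditions of Corollary 5.6.

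We use Hölder balls and bounded degree, whereas Janofsky (2018) works with Sobolev classes. The estimator knows $(r,s,B)$. The lower bound needs strong, though bounded, interactions. It concerns estimators that return an energy, and says nothing about those that return only a sampler. We have not determined the exact logarithms, or the smallest $B$ at which the gap appears.

## 7 Proofs of the Statistical Results

We may assume that $n$ is large, because the estimator always has $\mathrm{KL}\le Cd$. Define
$$\Psi(g)=\log\mathbb E_p\,e^{g-\mathbb E_pg}.$$
This functional is convex and nonnegative, and $\mathrm{KL}(p\,\|\,p_w)=\Psi(w-u)$.

**Lemma 7.1.** *Let $(S_a)$ be nonempty vertex sets of bounded size, with each vertex in a bounded number of them. Let $\xi_a$ depend only on the coordinates in $S_a$ and their neighbors in $E$. Suppose that, given $X_{-S_a}$, the mean of $\xi_a$ is at most $b$ in absolute value and its second moment is at most $v$. If $|t\xi_a|\le C$ for all $a$, then*
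$$\Psi\Big(t\sum_a\xi_a\Big)\le C\big(t^2dv+\min\{|t|db,\ t^2d^2b^2\}\big).$$

*Proof.* Color the sets with a bounded number of colors, so that sets of one color are disjoint and not joined by an edge. By convexity it suffices to treat one color, with $t$ multiplied by a constant.

Condition on the coordinates outside the sets of that color. The $\xi_a$ become independent, with the stated conditional moments. Since $e^z\le1+z+Cz^2$ for bounded $z$, their conditional moment generating function is at most $\exp(tM+Ct^2dv)$, where $M$ is the sum of the conditional means. Now $\mathbb EM=\mathbb E\sum_a\xi_a$ and $|M|\le Cdb$. The trivial bound and Hoeffding's lemma for $M$ give the two terms in the minimum. ∎

**Lemma 7.2.** *Let $w$ have centered potentials and retained graph $G\subset E$, with $\|w_A-f_A\|_\infty\le\eta$ for all $A$, where $\varepsilon\le\eta\le1$. Choose $S$ as in step 2, and put*
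$$Z_A(y)=\frac{(\widehat{\mathbb E}-\mathbb E)\big[e^{-w^S}K_J(y,X_A)\big]}{\mathbb E\,e^{-w^S}}.$$
*With probability at least $1-n^{-3}$, for all $A$ and all $j\le J$,*
$$F_A=\Pi_Jf_A+b_A+Z_A+R_A,\qquad\|R_A\|_\infty\le C\eta^2,\qquad\|\Pi_jZ_A\|_\infty\le C2^j\gamma .$$
*Here $b_A=0$ for pairs, and*
$$b_{\{i\}}=\sum_{l:\{i,l\}\in E\setminus G}\Pi_J\int f_{\{i,l\}}(\cdot,z)\rho_{il}(z)\,dz$$
*for densities $\rho_{il}$ with $\|\rho_{il}\|_{C^r}\le C$.*

*Proof.* Let $h=u^S-w^S$, so that $\|h\|_\infty\le C\eta$. By (1) and (2),
$$\mathbb E\big[e^{-w^S}K_J(y,X_A)\mid X_{-S}\big]=c_S\Big(\int K_J(y,x_A)\,h\,dx_S+O(\eta^2)\Big), \tag{4}$$
and $\mathbb Ee^{-w^S}=(1+O(\eta))\,\mathbb Ec_S$.

The kernel annihilates every term of $h$ that does not involve all the coordinates in $A$. For a pair, only $f_A-w_A$ remains. For $A=\{i\}$, the edges of $G$ at $i$ also disappear, because their other endpoints are integrated out and the potentials are centered. What remains is $f_A-w_A$ and the edges of $E\setminus G$ at $i$. The law of $X_{-S}$ reweighted by $c_S$ is the model with $S$ deleted, and its marginals are the densities $\rho_{il}$. The ratio of expectations in (3) is therefore $\Pi_J(f_A-w_A)+b_A+O(\eta^2)$.

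The function $\Pi_jZ_A$ has the same form as $Z_A$, with $K_j$ in place of $K_J$. At each $y$, its summands have size and variance at most $C4^j$. Bernstein's inequality bounds it by $C(2^j\gamma+4^j\gamma^2)\le C2^j\gamma$, with failure probability an arbitrarily large negative power of $n$. The supremum of a polynomial of fixed degree on a cell is controlled by its values at a bounded number of points, so a union bound applies.

Finally, the empirical denominator in (3) has relative error $O(\gamma)$ by Hoeffding's inequality. The numerator is $O(\eta)$, so this contributes $O(\eta\gamma)=O(\eta^2)$. ∎

**Proof of Theorem 5.1.**

*Initialization.* For a candidate $v$ at vertex $i$, the function $h=u^{\{i\}}-v$ is bounded, involves at most $2s+1$ coordinates, and integrates to zero in $x_i$. By (1), the inequality $e^h\ge1+h+ch^2$, and the lower bound on marginal densities,
$$\mathbb Ee^{-v}-\mathbb Ee^{-u^{\{i\}}}\ge c\|h\|_2^2=c\sum_{A\ni i}\|f_A-v_A\|_2^2 .$$
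Some candidate makes the left side at most $C\zeta$, and there are $O(d^s)$ candidates. By Hoeffding's inequality, with probability $1-n^{-3}$ all the selected candidates have $\|h\|_2^2\le C\zeta+o(1)$.

Hölder balls are compact in the supremum norm, so within them a small $L^2$ distance implies a small supremum distance. For small $\zeta$, every potential is therefore estimated to within $\eta_0/2$. After thresholding, $G\subset E$ and the error is at most $\eta_0$.

*One round.* Suppose that $G\subset E$ and the error is at most $\eta_t$. Use Lemma 7.2 to choose $C_1$ so that $\|\Pi_j(F_A-f_A)\|_\infty\le\tau_j$ for all pairs and all $j\le J$. Then no pair outside $E$ is retained. A discarded pair has $\|\Pi_jf_A\|_\infty\le2\tau_j$. So after step (a), every pair satisfies
$$\|\Pi_j(w_A-f_A)\|_\infty\le2\tau_j\quad(j\le J),\qquad\|w_A-f_A\|_\infty\le C(\varepsilon+\eta_t^2). \tag{5}$$

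Apply Lemma 7.2 again for step (b). By (5), $\|b_{\{i\}}\|_\infty\le C(\varepsilon+\eta_t^2)$. Hence the error after the round is at most $C_2(\varepsilon+\eta_t^2)=\eta_{t+1}$ for a suitable $C_2\ge1$. For large $n$, induction gives $\eta_t\le\eta_0$ and $\eta_{t+1}\le C_2\varepsilon+\eta_t/2$. Thus $\eta_{T-1}$ and $\eta_T$ are at most $C\varepsilon$. All these events hold together with probability at least $1-n^{-2}$, and their complement contributes at most $Cd/n^2$ to the risk.

*A weak norm.* Let $|g|_*=\sup\{\int g\phi:\|\phi\|_{C^r}\le1\}$. If $g$ is centered, we may replace $\phi$ by its centered part. Decompose that part into the increments $(\Pi_j-\Pi_{j-1})\phi$, with $\Pi_{-1}=0$, and a remainder. By (2),
$$|g|_*\le C\sum_{j\le J}2^{-jr}\|\Pi_jg\|_\infty+C\varepsilon\|g\|_\infty . \tag{6}$$

Let $g_A=\widehat u_A-f_A$, and put
$$\omega=\varepsilon^2+\gamma\sum_{j\le J}2^{j(1-r)}.$$
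By (5) and (6), $|g_A|_*\le C\omega$ for pairs. For a vertex, (6) handles every term of Lemma 7.2 except $b_{\{i\}}$. A discarded edge has $f_{\{i,l\}}=-g_{\{i,l\}}$, so for centered $\phi$ of bounded $C^r$ norm,
$$\Big|\int f_{\{i,l\}}\,(\Pi_J\phi\otimes\rho_{il})\Big|\le\Big|\int g_{\{i,l\}}\,(\phi\otimes\rho_{il})\Big|+C\varepsilon^2\le C\omega .$$
Hence $|g_A|_*\le C\omega$ for vertices too.

*The risk.* The conditional density of $X_A$ has bounded $C^r$ norm, so $|\mathbb E[g_A\mid X_{-A}]|\le C\omega$. Also $\|g_A\|_\infty\le C\varepsilon$, and $g_A=0$ for pairs outside $E$. Lemma 7.1 gives $\Psi(\widehat u-u)\le Cd\omega$. Finally, $\omega$ is of order $\varepsilon^2$ for $r<1$, at most $C\gamma\log n$ for $r=1$, and of order $\gamma$ for $r>1$. ∎

**Proof of Theorem 5.2.** The preceding bounds on the rounds also hold when $E$ is supplied. If instead $C_3$ is large, (5) shows that no true edge is discarded in the last round. In either case $b_A=0$ in that round. On the good event,
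$$\widehat u-u=\sum_A(\Pi_Jf_A-f_A+R_A)+\sum_{A\in E}Z_A+\sum_{i\in V}Z_{\{i\}},$$
where the first sum runs over vertices and true edges. By convexity it suffices to bound $\Psi$ at three times each sum. The terms of the first sum have supremum norm at most $C\varepsilon$ and, by (6), weak norm at most $C\varepsilon^2$. Lemma 7.1 bounds its contribution by $Cd\varepsilon^2$.

Let $Z$ be either of the other sums, and condition on a good outcome of the earlier batches. For fixed $y\in[0,1]^d$, we have $Z(y)=(\widehat{\mathbb E}-\mathbb E)\sum_A\xi_A$, where
$$\xi_A=e^{-w^S}K_J(y_A,X_A)\big/\mathbb Ee^{-w^S}.$$
By (4), the conditional mean of $\xi_A$ given $X_{-S}$ is $O(\varepsilon)$. Its size and conditional second moment are at most $C4^J$. Apply Lemma 7.1 with $t=3/n_0$ to each observation in the batch. Since $d\le Cn_0$,
$$\log\mathbb E_{\rm batch}\,e^{3Z(y)}\le C\,\frac{d4^J+d^2\varepsilon^2}{n_0}\le Cd\varepsilon^2.$$
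As $\mathbb E_{\rm batch}Z(y)=0$, Jensen's inequality gives
$$\mathbb E_{\rm batch}\Psi(3Z)\le\log\int p(y)\,\mathbb E_{\rm batch}e^{3Z(y)}\,dy\le Cd\varepsilon^2 .$$
Because $\Psi\ge0$, restricting to the good event can only lower this expectation. ∎

**Proof of Theorem 5.3.** (a) Using half of the data, compute the estimate $p_G$ with supplied graph $G$, for each of the $M\le d^{sd}$ graphs of degree at most $s$. Let $\widehat p$ maximize the likelihood of the remaining $n'$ observations.

We use the argument of Barron and Cover (1991). With $\rho(p')=\int\sqrt{pp'}$, the statistic $\rho(p_G)^{-n'}\prod_k\sqrt{p_G(X^k)/p(X^k)}$ has mean one for each $G$. Its value at $\widehat p$ thus has mean at most $M$. Jensen's inequality and the definition of $\widehat p$ give
$$\mathbb E[-2\log\rho(\widehat p)]\le\mathbb E\,\mathrm{KL}(p\,\|\,p_E)+2(\log M)/n'.$$
Since $\mathrm{TV}^2\le1-\rho^2\le-2\log\rho$, the claim follows from Theorem 5.2.

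(b) Let $E$ be a maximal matching. Fix a nonzero smooth $\psi$, supported inside $(0,1)$ and odd about $1/2$. Give each edge the potential
$$a\sum_{0\le j,l<k}\pm\,\psi(kx-j)\,\psi(ky-l),\qquad a=c_0k^{-r},$$
with $c_0$ small enough for the Hölder bound. The normalizing constant does not depend on the signs.

The Varshamov–Gilbert bound provides $\exp(cdk^2)$ sign patterns that differ pairwise in a fixed fraction of positions. Any two of the resulting densities have affinity $\rho\le e^{-cda^2}$ and KL divergence at most $Cda^2$. Take $k=\lfloor c_1d^{1/(2r)}\rfloor$ with $c_1$ small. The pairwise TV distances are then at least $0.9$, and the KL divergences are bounded. For $n\le cdk^2$, Fano's inequality gives a testing error of at least $0.9$. The TV risk is therefore at least $0.45\times0.9$. ∎

## 8 Proof of the Computational Lower Bound

Notation in this section is local to it, and constants may depend on the groups in Assumption 5.4. We work on $[-1,1]^d$, which is an affine change of variables.

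### 8.1 A Hidden Tag

**Lemma 8.1.** *Under Assumption 5.4 there is an integer $a\ge1$ with the following property. For $\ell\le\kappa$, there is a joint distribution of a key and a tag $\sigma^*\in\{\pm1\}^\ell$ such that:*

1. *The key efficiently determines a circuit of size at most $\kappa^a$. Each accepted input, or solution, contains a tag $\sigma\in\{\pm1\}^\ell$. There are $q$ "light" solutions for each tag, and $q^2-q$ further "heavy" solutions, all with tag $\sigma^*$.*
2. *An efficient sampler produces a uniform light solution from the key.*
3. *There is another random key such that polynomial-size circuits cannot distinguish (key, uniform heavy solution) from (other key, output of the sampler on that key), except with negligible advantage.*

*Proof.* Choose $\sigma^*$ and $\alpha\in\mathbb Z_q$ uniformly. For each $i\le\ell$ and $\varsigma=\pm1$, choose $h_{i\varsigma}\in\mathbb Z_q^2$ and $\rho_{i\varsigma}\in\mathbb Z_q$ uniformly, and put
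$$h'_{i\varsigma}=\rho_{i\varsigma}h_{i\varsigma}+\zeta_{i\varsigma}\,(\alpha,-1),\qquad\zeta_{i\varsigma}=\mathbf 1\{\varsigma\ne\sigma_i^*\}.$$
The key consists of $[\alpha]_1$ and all the elements $[h_{i\varsigma}]_2$, $[\rho_{i\varsigma}]_2$, $[h'_{i\varsigma}]_2$ and $[h_{i\varsigma}\cdot(1,\alpha)]_1$.

A solution is a tuple $(\sigma,[z]_1,[b_1]_1,\dots,[b_\ell]_1)$, with $z\in\mathbb Z_q^2$, such that
$$b_i=h_{i\sigma_i}\cdot z,\qquad\rho_{i\sigma_i}b_i=h'_{i\sigma_i}\cdot z\qquad(i\le\ell).$$
These equations can be checked with the bilinear map. They determine the $b_i$, and they require that $z_2=\alpha z_1$ or $\sigma=\sigma^*$. Call a solution light if $z_2=\alpha z_1$. This proves 1. For 2, choose $\sigma$ and $z_1$ uniformly and exponentiate the $\mathbb G_1$ elements of the key.

For 3, we may take $z$ uniform on $\mathbb Z_q^2$, at a cost of $1/q$. First change each $\zeta_{i\varsigma}=1$ to zero, one at a time. To justify one such step, write $h_{i\varsigma}=h^0+\beta(\alpha,-1)$ with $h^0$ and $\beta$ uniform. Then
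$$h'_{i\varsigma}=\rho h^0+(\beta\rho+\zeta)(\alpha,-1),\qquad h_{i\varsigma}\cdot(1,\alpha)=h^0\cdot(1,\alpha).$$
The solution has tag $\sigma^*$, so it does not involve $h_{i\varsigma}$. The whole pair can therefore be generated from $([\beta]_2,[\rho]_2,[\beta\rho+\zeta]_2)$. For both values of $\zeta$, this triple is indistinguishable from a uniform one.

Once every $\zeta$ is zero, the pair can be generated from $([\alpha]_1,[z_1]_1,[z_2]_1)$. We may thus replace $z_2$ by $\alpha z_1$. The key is now independent of $\sigma^*$, and the solution is distributed as the output of the sampler. ∎

### 8.2 Blocks with Two Phases

**Lemma 8.2.** *For every large even $m$ there is an even pairwise density $\nu$ on $[-1,1]^m$, with a graph of degree 3 and polynomial potentials independent of $m$, that has the following properties. Write $\bar x$ for the mean of the coordinates.*

1. *$\nu(|\bar x|<0.4)\le e^{-m}$.*
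2. *The conditional laws $\nu^\pm=\nu(\,\cdot\mid\pm\bar x\ge0.4)$ are 1-strongly log-concave.*

*Proof.* Take a 3-regular graph whose Laplacian has spectral gap at least an absolute constant $\lambda>0$ (Friedman, 2008). Let $\nu\propto e^{-\beta H}$, where
$$H(x)=\frac{19}{\lambda}\sum_{i\sim j}(x_i-x_j)^2+\sum_iU(x_i),\qquad U(x)=(x^2-\tfrac14)^2 .$$

Since $U''=12x^2-1\ge-1$, we have $H(x)\ge mU(\bar x)$. This is at least $0.008m$ when $|\bar x|<0.4$. Integrating over the cube of side $\beta^{-1/2}$ around $(\frac12,\dots,\frac12)$ gives $\int e^{-\beta H}\ge(c/\sqrt\beta)^m$. Hence 1 holds for a large absolute constant $\beta$.

Now let $|\bar x|\ge0.4$, and consider a direction $t\mathbf 1+v$ with $v\perp\mathbf 1$. Use $(t+v_i)^2\ge\frac34t^2-3v_i^2$ and $\sum_i x_i^2\ge0.16m$. The second derivative of $H$ in this direction is at least
$$38\|v\|^2+0.44\,mt^2-37\|v\|^2\ge0.44\,\|t\mathbf 1+v\|^2 .$$
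So 2 holds once $\beta\ge3$. ∎

We use two facts about products of the laws $\nu^\pm$. First, a $\Lambda$-Lipschitz function is sub-Gaussian with variance proxy $\Lambda^2$, by the contraction theorem of Caffarelli (2000). Second, these laws can be sampled in polynomial time to any inverse-polynomial TV accuracy (Lovász and Vempala, 2007).

### 8.3 The Hard Densities

Let $k=6a$. For an even integer $L$, put
$$D=L^k,\qquad \ell=2kL,\qquad m=L^{5a},\qquad\kappa=\ell+\lceil\log_2d\rceil+1 .$$
The construction uses at most $CD$ variables. Choose $L$ maximal subject to $CD\le d$, so that $D\asymp d$, and let any unused variables be independent and uniform. The ratio of heavy to light solutions is $\Gamma=(q-1)/2^\ell$, which lies in $[d,4d]$.

**The circuit.** Write the circuit of Lemma 8.1 with AND, NOT and COPY gates and fan-out two. Add $4L^{a-1}$ copies of each tag bit. It then has $N\asymp L^a$ wires, and $m\ge N^4$ for large $d$.

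In $0/1$ variables, give a gate with inputs $b,b'$ and output $o$ the penalty
$$bb'-2(b+b')o+3o,\qquad(b+o-1)^2\qquad\text{or}\qquad(b-o)^2,$$
according to its type. Give the final output the penalty $1-o$. In sign variables $t\in\{\pm1\}^N$, the total penalty is
$$Q(t)=Q_0+\sum_jQ_jt_j+\sum_{j<j'}Q_{jj'}t_jt_{j'} .$$
It vanishes on the wire assignments of solutions and is at least one elsewhere. The coefficients $Q_j$ and $Q_{jj'}$ are bounded, and each wire interacts with at most six others.

Represent wire $j$ by a block $x_j\in[-1,1]^m$. Let $\mu\in\mathbb R^m$ be the mean of $\nu^+$, so that $\bar\mu\ge0.4$, and define
$$\widetilde Q(x)=Q_0+\sum_jQ_j\frac{\bar x_j}{\bar\mu}+\sum_{j<j'}Q_{jj'}\frac{\langle x_j,x_{j'}\rangle}{\|\mu\|^2}.$$

**Readouts.** At least $m/4$ sites of a block have $\mu_i\ge1/5$. Call them terminals. A *readout* of terminals $\xi_1,\dots,\xi_k$ starts with $z_1=\xi_1$. For $j=2,\dots,k$, it draws a new variable $y_j\in[-1,1]$ from the density
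$$\tfrac12\big(1+\tfrac12z_{j-1}\cos\pi y\big)\big(1+\tfrac12\xi_j\sin\pi y\big),$$
and sets $z_j=\sin2\pi y_j$. This density integrates to one and has a pairwise logarithm. The output $z_k$ has conditional mean $16^{1-k}\prod_j\xi_j$. Changing the sign of any input changes the sign of the output in distribution, as the substitutions $y\mapsto-y$ and $y\mapsto1-y\pmod2$ show.

Arrange the tag in $2k$ rows of length $L$. An index $I\in\{1,\dots,L\}^k$ selects one bit from each of the first $k$ rows. Let $\chi_I(\sigma)$ be their product, and let $Z_I$ be a readout of one terminal from a copy of each of these bits. Define $\chi'_I$ and $Z'_I$ in the same way from the last $k$ rows. Each bit is read $L^{k-1}$ times, so there are enough copies to use each terminal at most once.

Let $P^t$ be the law in which the blocks are independent with laws $\nu^{t_j}$ and the readouts are then drawn. These laws have disjoint supports. On its support, each has the same density $e^v$, where $v$ is the sum of the $\log\nu(x_j)$, the logarithms of the readout densities, and a constant. Let $P_{\rm L}$ and $P_{\rm H}$ be the averages of $P^t$ over the light and the heavy solutions.

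**Weak edges.** For a permutation $\varpi$ of the $D$ indices, put
$$\delta_\varpi=-\theta\sum_I\chi_I(\sigma^*)\,\chi'_{\varpi(I)}(\sigma^*)\,Z_IZ'_{\varpi(I)},\qquad\theta=\frac{C_0\log d}{D},$$
where $C_0$ is a large constant. The hard densities are
$$p_\varpi\propto\exp\big(v-2N\widetilde Q+\delta_\varpi\big).$$

They are pairwise, with degree at most $3+6+1=10$. For large $d$, each potential is a bounded combination of functions from a fixed finite list of analytic functions. After centering the potentials, $p_\varpi\in\mathcal P_d(r,10,B_0(r))$ for every $r$.

### 8.4 The Weak Edges Cannot Be Detected

Fix the key and $\sigma^*$. All bounds below are uniform in them. Let $g$ be $e^{-2N\widetilde Q}$ truncated to the interval $[1/e,e]$.

**Lemma 8.3.** *For large $d$, the law $p_\varpi$ is within $O(d^{-3})$ in TV of the law proportional to $g\,e^{\delta_\varpi}P_{\rm L}$. Also $\mathbb E_{P_{\rm L}}|g-1|\to0$.*

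*Proof.* Under $P^t$, the function $\widetilde Q$ has mean $Q(t)$, and its partial derivatives are $O(1/m)$. Hence $2N(\widetilde Q-Q(t))$ is sub-Gaussian with variance proxy $CN^3/m\le C/N$. This gives the second claim. It also controls the three parts of the measure $e^{v-2N\widetilde Q}$:

- The assignments $t$ that are not solutions have total mass at most $C2^Ne^{-2N}$.
- For each solution, truncation changes the measure by at most $Ce^{-cN}$.
- The region where some $|\bar x_j|<0.4$ has mass at most $N4^Ne^{CN^2-m}$, because $|\widetilde Q|\le CN$.

After division by the number of light solutions, the measure is therefore $gP_{\rm L}+\Gamma gP_{\rm H}$, up to an error of mass $Cde^{-cN}$. Multiplying by $e^{\delta_\varpi}\le d^{C_0}$ leaves this error smaller than any power of $1/d$.

Under $P^t$ for a heavy solution, each of the $D$ terms of $-\delta_\varpi/\theta$ has mean at least $c_0=80^{-2k}$, since its $2k$ terminals lie in different blocks. Given the blocks, these terms are independent and bounded. The sum of their conditional means is a $C\sqrt D$-Lipschitz function of the blocks. So $-\delta_\varpi\ge c_0\theta D/2$ except with probability $Ce^{-cD}$. For large $C_0$, this gives $\Gamma\,\mathbb E_{P_{\rm H}}[ge^{\delta_\varpi}]\le d^{-3}$.

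Under $P_{\rm L}$ the tag is uniform, so $\delta_\varpi$ has mean zero. Hence $\mathbb E_{P_{\rm L}}[ge^{\delta_\varpi}]\ge1/e$, and the first claim follows. ∎

Let $p_0$ be the law proportional to $gP_{\rm L}$.

**Lemma 8.4.** *We have $\mathrm{TV}(p_\varpi,P_{\rm L})\to0$ uniformly in $\varpi$. If $d\le n=o(d^2/\log^4d)$ and $\varpi$ is uniform, then*
$$\mathrm{TV}\big(\mathbb E_\varpi\,p_\varpi^{\otimes n},\ p_0^{\otimes n}\big)\to0 .$$

*Proof.* Expectations are under $P_{\rm L}$. By the sign symmetry of the blocks and readouts, we may write $Z_I=\chi_I(\sigma)W_I$ and $Z'_I=\chi'_I(\sigma)W'_I$, where $(W,W')$ is independent of the uniform tag $\sigma$. Given $(W,W')$, the function $\delta_\varpi$ is a polynomial in $\sigma$ of degree $2k$. It has $D$ distinct monomials, with coefficients at most $\theta$ in size.

Put $\tau=D\theta^2\asymp(\log d)^2/d$. Let $F$ be the number of indices on which $\varpi$ and $\varpi'$ agree. Orthogonality of the monomials gives
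$$\mathbb E\,\delta_\varpi\delta_{\varpi'}\le\theta^2F .$$
The hypercontractive inequality (O'Donnell, 2014, Chapter 9) gives $\|\delta_\varpi\|_b\le(b-1)^k\sqrt\tau$ for every $b\ge2$. So $\mathbb P(|\delta_\varpi|>1)$ is smaller than any power of $1/d$, while $e^{|\delta_\varpi|}\le d^{C_0}$. Taylor's theorem yields
$$\|\cosh\delta_\varpi-1\|_2\le C\tau,\qquad\|\sinh\delta_\varpi-\delta_\varpi\|_2\le C\tau^{3/2}.$$
In particular $e^{\delta_\varpi}\to1$ in $L^2$. With Lemma 8.3, this proves the first claim.

Flipping the first row of the tag changes the sign of every $\delta_\varpi$ at once. Therefore
$$\mathrm{Cov}(e^{\delta_\varpi},e^{\delta_{\varpi'}})=\mathrm{Cov}(\cosh\delta_\varpi,\cosh\delta_{\varpi'})+\mathbb E[\sinh\delta_\varpi\sinh\delta_{\varpi'}]\le\theta^2F+C\tau^2 .$$

Let $P_\varpi\propto e^{\delta_\varpi}P_{\rm L}$ and $n'=20n$. For independent uniform permutations and $z\ge1$, we have $\mathbb Ez^F=\sum_{j\le D}(z-1)^j/j!\le e^{z-1}$. Since $\mathbb Ee^{\delta_\varpi}\ge1$,
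$$1+\chi^2\big(\mathbb E_\varpi P_\varpi^{\otimes n'}\,\big\|\,P_{\rm L}^{\otimes n'}\big)\le\mathbb E\,e^{n'(\theta^2F+C\tau^2)}\le\exp\big(e^{n'\theta^2}-1+Cn'\tau^2\big)\to1 .$$

Now accept each of the $n'$ points with probability $g/e\ge e^{-2}$, and keep the first $n$ accepted. There are enough with probability tending to one. This procedure does not depend on $\varpi$. It turns $P_{\rm L}$ into $p_0$, and $P_\varpi$ into the law of Lemma 8.3. Since $nd^{-3}\to0$, the second claim follows. ∎

### 8.5 Proof of Theorem 5.5

We may assume that $n\ge d$, since extra samples can be ignored. Given an output $\widehat u$, let $R=\widehat u-v$ and define
$$\Phi(\widehat u)=\mathbb P\big(R(X)\le R(Y)\big),\qquad X\sim P_{\rm L},\ Y\sim P_{\rm H}\text{ independent}.$$

*An accurate estimate makes $\Phi$ small.* Let $n_{\rm L}$ and $n_{\rm H}$ be the numbers of light and heavy solutions, and let $\widehat Z=\int e^{\widehat u}$. Let $\mathcal A_Y$ be the set of $x$ in the support of $P_{\rm L}$ with $R(x)\le R(Y)$. The laws $P_{\rm L}$ and $P_{\rm H}$ have densities $e^v/n_{\rm L}$ and $e^v/n_{\rm H}$ on their supports. Hence
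$$\widehat p(\mathcal A_Y)\le n_{\rm L}e^{R(Y)}/\widehat Z,\qquad\mathbb E\,e^{R(Y)}\le\widehat Z/n_{\rm H}.$$
So $\mathbb E\,\widehat p(\mathcal A_Y)\le1/\Gamma$, whereas $\mathbb E\,P_{\rm L}(\mathcal A_Y)=\Phi(\widehat u)$. By Lemma 8.4, for every $\varpi$,
$$\mathrm{TV}(p_\varpi,\widehat p)\ge\Phi(\widehat u)-o(1). \tag{7}$$
If $R$ is computed only to within an additive error of one, the bound $1/\Gamma$ becomes $e^2/\Gamma$ and (7) still holds.

*A tractable estimate cannot make $\Phi$ small.* Consider the following test, whose input is a key and a challenge solution.

1. Use the sampler of Lemma 8.1 and the rejection step above to draw $n$ samples from $p_0$. Run the estimator on them.
2. Draw $X$ from $P^t$, where $t$ comes from a fresh output of the sampler.
3. Draw $Y$ from $P^t$, where $t$ comes from the challenge.
4. Accept if $R(X)\le R(Y)$.

If step 1 fails to produce a circuit, the test uses $\widehat u=0$. It needs neither $\varpi$ nor any secret. The vector $\mu$, the terminals and the graph of Lemma 8.2 do not depend on the key, and are built into the test. Up to a total sampling error of $o(1)$, the test is a circuit of size polynomial in $d$, and hence in $\kappa$.

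On the second distribution in part 3 of Lemma 8.1, $X$ and $Y$ are independent and identically distributed given the key and $\widehat u$. The test then accepts with probability at least $1/2$. It must therefore accept a true key and a uniform heavy solution with probability at least $1/2-o(1)$. In other words, $\mathbb E\,\Phi(\widehat u)\ge1/2-o(1)$ when the key is random and the data come from $p_0$.

The functional $\Phi$ does not depend on $\varpi$. By Lemma 8.4, the same bound holds when $\varpi$ is uniform and the data come from $p_\varpi$. By (7), the average of $\mathbb E\,\mathrm{TV}(p_\varpi,\widehat p)$ over keys and permutations is at least $1/2-o(1)$. Some member of $\mathcal P_d(r,s,B)$ has risk at least this average. ∎
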